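# Random subspaces larger than the sample: efficient variable importance assessment and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random subspace method (RSM) scores a variable by averaging its squared t-statistic over random linear models of size $s$. The score requires $s$ to be smaller than the sample size $n$, although the population weight which it estimates is defined for every $s$. We show that estimation of this weight is limited not by $s$ but by the *overlap* $\mathrm{ov}(s)$, the expected sum of squared canonical correlations between two independently drawn models. The data are Gaussian with an unknown well-conditioned covariance matrix, and no sparsity is assumed. If $\mathrm{ov}(s)\le(1-\epsilon)n$, an explicit linear combination of RSM scores from models with at most $n/3$ variables has mean squared error at most $v/(n-\mathrm{ov}(s))+o(1/n)$, where $v$ is the classical efficient variance. With $M$ features this reaches sizes $s$ of order $\sqrt{nM}$. When $M$ and $s$ are proportional to $n$, the bound is locally asymptotically minimax, including the constant. Root-$n$ estimation is impossible once $\mathrm{ov}(s)/n$ reaches one, and above one the loss is a power of $n$.

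*Keywords:* Random subspace method; Variable importance; Extrapolation; Local minimax bound; Phase transition

## 1. Introduction

Ranking variables by their usefulness for prediction is a basic task when features outnumber observations. For correlated regressors the contribution of a variable depends on the model in which it appears, so many importance measures average it over submodels (cf. Grömping, 2007). In fixed dimension such averages can be estimated efficiently (Williamson and Feng, 2020). In high dimension the larger submodels cannot even be fitted.

The random subspace method (RSM), which originates with Ho (1998), avoids this difficulty by fitting small models only. In the version of Mielniczuk and Teisseyre (2014), the score of a variable is its normalized squared t-statistic averaged over models of size $s$. For fixed $s$ they showed that the score approaches a population weight: the average relative increase of prediction error caused by dropping the variable. They also noted that small subspaces miss dependences between variables, while the size of a subspace is limited by the number of observations. Their experiments use $s=\min(n,M)/2$, where $M$ is the number of features. Screening by random subspaces is studied further by Tian and Feng (2023). LeJeune et al. (2020) computed the prediction risk of averaged least squares fits for isotropic features.

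A related line of research concerns functionals of the *full* model without sparsity. Root-$n$ estimators are available when the covariance matrix of the regressors is known or its sample version is invertible (Dicker, 2014; Chen et al., 2024). For unknown covariance and $M>n$, Verzelen and Gassiat (2018) proved impossibility results, and Kong and Valiant (2018) constructed consistent estimators of explained variance by polynomial approximation. Recently Lu (2026) determined the minimax exponent for a linear functional of the coefficients when $M$ is proportional to $n$. These results concern one model at a time. They do not say what happens to an average over many models, each of which is too large to fit.

We answer this question in two steps. First, we show that RSM weights for $s$ far above $n$ can be estimated at rate $n^{-1/2}$ by extrapolating ordinary RSM scores in the subspace size (Theorem 1). The average loses $\mathrm{ov}(s)\asymp s^2/M$ degrees of freedom, whereas a single model loses $s$. Second, in the proportional regime we prove that no estimator does better, even one which knows the covariance matrix up to a small relative error (Theorem 2). This gives both the efficiency bound and the exact boundary of root-$n$ estimation, design by design.

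Several tools are borrowed. Polynomial approximation combined with U-statistics is the approach of Kong and Valiant (2018); here it is used only in the analysis. Averaging polynomials over subsets of a given size is standard in Boolean analysis (Nisan and Szegedy, 1994), and the logarithmic change of variable in the extrapolation follows Barvinok (2016). For isotropic features and $s<n$, the factor $1-s^2/(nM)$ already appears in the prediction risk of LeJeune et al. (2020).

Section 2 introduces the weights and the overlap. Section 3 describes the method and bounds its risk. Section 4 treats optimality and computation. All proofs are in the Appendix.

The formal setup is as follows. We observe $n$ independent copies of $\mathbf z=(y,x_1,\dots,x_M)^\top\sim N(0,\Sigma)$, with coordinates indexed by $0,\dots,M$. The unknown matrix $\Sigma$ belongs to
$$\mathcal C_\kappa=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq I\},$$
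where $\kappa$ is fixed. Our weights and estimators do not depend on the units of the variables, so this covers every $\Sigma$ whose correlation matrix has condition number at most $\kappa$. Put $\mathbf f_j=\Sigma^{1/2}\mathbf e_j$, and let $P_A$ be the orthogonal projection of $\mathbb R^{M+1}$ onto $\mathrm{span}\{\mathbf f_j:j\in A\}$. For symmetric $H$ write $\Sigma_H=\Sigma^{1/2}(I+H)\Sigma^{1/2}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## 2. Variable importance and the overlap of random subspaces

Let $\mathcal M_{i,s}$ be the family of models $m\subset\{1,\dots,M\}$ of size $s$ which contain $i$. The weight of Mielniczuk and Teisseyre (2014) is
$$ts_i(s)=\frac1{|\mathcal M_{i,s}|}\sum_{m\in\mathcal M_{i,s}}t_{i,m},\qquad t_{i,m}=\frac{\mathrm{var}(y\mid\mathbf x_{m\setminus\{i\}})}{\mathrm{var}(y\mid\mathbf x_m)}-1 .$$
We write $ts_i(s;\Sigma)$ when the covariance matrix varies. Let the symmetric matrix $\Gamma$ be the gradient of $H\mapsto ts_i(s;\Sigma_H)$ at $0$, and put
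$$v_i(s)=2\|\Gamma\|_F^2 .$$
Then $v_i(s)/n$ is the Cramér–Rao bound, which is asymptotically attained when $M$ is fixed.

For independent, uniformly drawn models $m,\tilde m$ of size $s$, define the *overlap*
$$\mathrm{ov}(s)=\mathbf E\,\mathrm{tr}(P_mP_{\tilde m})=\mathrm{tr}\big[(\mathbf EP_m)^2\big].$$
The trace $\mathrm{tr}(P_mP_{\tilde m})$ is the sum of squared canonical correlations between $\mathbf x_m$ and $\mathbf x_{\tilde m}$. For uncorrelated regressors it equals $|m\cap\tilde m|$, and then $\mathrm{ov}(s)=s^2/M$.

**Proposition 1.** *For $\Sigma\in\mathcal C_\kappa$,*
$$\frac{s^2}M\le \mathrm{ov}(s)\le\min\Big\{\frac{\kappa s^2}M,\ s\Big(1-\frac{1-s/M}{\kappa}\Big)\Big\}.$$

**Remark 1.** Adding independent noise to $y$ changes $t_{i,m}$ at rate $-t_{i,m}/\mathrm{var}(y\mid \mathbf x_m)$ per unit of variance. The corresponding direction $H$ has $\|H\|_F\le\kappa$. Hence $v_i(s)\ge2\,ts_i(s)^2/\kappa^2$, and $v_i(s)$ stays away from zero whenever the weight does.

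The next example shows why sizes $s>n$ matter.

**Example 1.** Let $y=x_1+x_2+\varepsilon$ and $x_3=x_1+x_2+\tilde\varepsilon$, where $x_1,x_2,x_4,\dots,x_M,\varepsilon,\tilde\varepsilon$ are independent standard normal. Thus $x_3$ is spurious. If $s/M\to q$, then $ts_j=0$ for $j\ge4$ and
$$ts_1=ts_2\to\tfrac12(1-q)^2+\tfrac{10}9q(1-q)+\tfrac12q^2,\qquad ts_3\to\tfrac45(1-q)^2+\tfrac23q(1-q).$$
The spurious variable has the largest limiting weight for $q$ below approximately $0.31$. If $M=4n$, this includes every $s<n$. For $s=1.6n$ the ordering is correct, and $\mathrm{ov}(s)=0.64n+O(1)$.

## 3. Extrapolated random subspace method

Let $T_{i,m}$ be the t-statistic of variable $i$ in the least squares fit of model $m$. For $s'\le n/3$, let $\mathrm{TS}_i(s')$ be the average of $T_{i,m}^2/(n-s')$ over $\mathcal M_{i,s'}$. This is the RSM score with infinitely many draws; finitely many draws are treated in Section 4.2.

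Given the regressors in $m$, the variable $T^2_{i,m}/(n-s')$ is the ratio of a noncentral $\chi_1^2$ variable and an independent $\chi^2_{n-s'}$ variable. The noncentrality is distributed as $t_{i,m}\chi^2_{n-s'+1}$. Consequently
$$U_i(s')=\frac{(n-s'-2)\,\mathrm{TS}_i(s')-1}{n-s'+1}$$
is unbiased for $ts_i(s')$.

**Algorithm.**

1. Input: the data, a target size $s\le M$ and a parameter $\omega\ge1$.
2. If $s\le n/3$, put $\widehat{ts}_i=U_i(s)$ and go to step 5.
3. Put $L=\lceil6e^{\omega}\log n\rceil$. Run the RSM at the sizes $s_l=1+l\lfloor n/(4L)\rfloor$, $l=0,\dots,L$.
4. With $\zeta(u)=1-\exp\{-\omega(u-1)/(s-1)\}$, compute
$$\widehat{ts}_i=\sum_{l=0}^Lc_lU_i(s_l),\qquad c_l=\prod_{k\ne l}\frac{\zeta(s)-\zeta(s_k)}{\zeta(s_l)-\zeta(s_k)} .$$
5. Output: the variables ordered by decreasing $\widehat{ts}_i$.

**Theorem 1.** *Fix $\kappa\ge1$ and $\epsilon\in(0,1)$. There are constants $\omega_0$ and $C$, depending only on $\kappa$ and $\epsilon$, with the following property. Let $n$ be sufficiently large, $\omega_0\le\omega\le\log\log n$, $\log M\le n^{1/4}$, $\Sigma\in\mathcal C_\kappa$ and*
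$$\mathrm{ov}(s)\le(1-\epsilon)n .$$
*Then for every $i$:*

(i) $\displaystyle \mathbf E\big(\widehat{ts}_i-ts_i(s)\big)^2\le C\Big(\frac{ts_i(s)}n+\frac1{n^2}\Big)$;

(ii) $\displaystyle \mathbf E\big(\widehat{ts}_i-ts_i(s)\big)^2\le\frac{v_i(s)}{n-\mathrm{ov}(s)}+o(n^{-1})$, *uniformly in $M,s,\Sigma,\omega$ and $i$.*

By Proposition 1 the overlap condition holds whenever $s\le\sqrt{(1-\epsilon)nM/\kappa}$. The choice $\omega=\log\log n$ requires no knowledge of $\kappa$ or $\epsilon$.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\mathbf E\sum_{i=1}^M\big(\widehat{ts}_i-ts_i(s)\big)^2\le C\Big(\frac1n+\frac M{n^2}\Big).$$
*In particular, let $M=o(n^2)$ and fix $c>0$. With probability tending to one, all pairs of variables whose weights differ by at least $c$ are ordered correctly.*

In Example 1 with $M=4n$ and $s=1.6n$, the algorithm therefore puts $x_1$ and $x_2$ first with probability tending to one. It does so although the population weights favour $x_3$ at every size at which it fits a model.

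## 4. Optimality and cost of the proposed method

### 4.1. Efficiency bound and the threshold

Consider sequences $\Sigma=\Sigma_n\in\mathcal C_\kappa$, $s=s_n$ and $i=i_n$ such that
$$\frac Mn\to\gamma\in(0,\infty),\qquad\frac sM\to q\in(0,1),\qquad\frac{\mathrm{ov}(s)}n\to\rho,\qquad v_i(s)\to v>0. \tag{1}$$
For $0<\delta\le1/2$ the local minimax risk is
$$\mathcal R_n(\delta)=\inf_{\hat t}\ \sup_{\|H\|\le\delta}\mathbf E_{\Sigma_H}\big(\hat t-ts_i(s;\Sigma_H)\big)^2 .$$
The infimum runs over all estimators, which may depend on the centre $\Sigma$.

**Theorem 2.** *Assume (1) and fix $\delta\in(0,1/2]$.*

(i) *If $\rho<1$, then $\liminf_n n\mathcal R_n(\delta)\ge v/(1-\rho)$.*

(ii) *If $\rho=1$, then $n\mathcal R_n(\delta)\to\infty$.*

(iii) *If $\rho>1$, there is $c>0$ such that $\mathcal R_n(\delta)\ge n^{-1+c}$ for all large $n$.*

**Corollary 2.** *Under (1), $\mathcal R_n(\delta)=O(1/n)$ for some $\delta>0$ if and only if $\rho<1$. In that case*
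$$\lim_{\delta\downarrow0}\liminf_n n\mathcal R_n(\delta)=\lim_{\delta\downarrow0}\limsup_n n\mathcal R_n(\delta)=\frac v{1-\rho},$$
*and this value is attained by $\widehat{ts}_i$ with $\omega=\log\log n$.*

**Remark 2.** For $s\le n/3$ our estimator is an increasing affine function of the original RSM score. In that range Corollary 2 shows that the original method, corrected for bias, is efficient.

**Remark 3.** A smooth parametric submodel gives at most the bound $v$. To obtain the factor $1/(1-\rho)$ we use a prior under which the unknown is a function $h$ on $[0,\infty)$. The data carry information on $h$ in $L^2(F)$, where $F$ is a Marchenko–Pastur law, while the weight depends on $\int h\,d\mu$ for another measure $\mu$. For $\rho<1$ the density $d\mu/dF$ has squared norm $1/(1-\rho)$. For $\rho>1$ the measure $\mu$ has an atom outside the support of $F$.

### 4.2. Computational considerations

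Suppose that each $\mathrm{TS}_i(s_l)$ is replaced by an average over $B$ independent draws from $\mathcal M_{i,s_l}$. The summands have bounded second moments, so the risk increases by at most $C\sum_lc_l^2/B$. Thus Theorem 1 remains valid for $B\ge n^2\sum_lc_l^2$.

If $s=O(n)$ and $\omega\ge\omega_0$ is fixed, then $|\zeta(s_l)-\zeta(s_k)|\ge c|l-k|/L$. Hence $\sum_l|c_l|\le(2L/c)^L/L!=n^{O(1)}$, and polynomially many least squares fits suffice. The exponent depends on $\kappa$, $\epsilon$ and the bound on $s/n$, and it may be large. For $s/n\to\infty$ we do not claim polynomial time.

## 5. Conclusions

The requirement $s<n$ belongs to least squares fitting and not to the problem of assessing importance. An average over random subspaces loses $\mathrm{ov}(s)$ degrees of freedom, and t-statistics from small models suffice to estimate it efficiently up to the threshold $\mathrm{ov}(s)=n$. Our results assume Gaussian data and a bounded condition number. The upper bound allows $M$ to be much larger than $n$, while the converse is proved in the proportional regime. The finite-sample behaviour of the extrapolation is not studied here.

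## Appendix. Proofs

Positive constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is large, $N=\lfloor n^{2/5}\rfloor$ and $(n)_k=n(n-1)\cdots(n-k+1)$. Note that $(n)_k\ge n^k/2$ for $k\le N$. We write a model containing $i$ as $m=S\cup\{i\}$. A *random $S$ at size $s'$* is a uniform $(s'-1)$-subset of $\{1,\dots,M\}\setminus\{i\}$.

### A.1. Proof of Proposition 1

For a unit vector $\mathbf u$ and an index set $A$,
$$\mathbf u^\top P_A\mathbf u\le\kappa\sum_{j\in A}(\Sigma^{1/2}\mathbf u)_j^2,\qquad \mathbf u^\top(I-P_A)\mathbf u\ge\kappa^{-1}\sum_{j\notin A}(\Sigma^{-1/2}\mathbf u)_j^2 .$$
The first inequality uses $\|\Sigma_A^{-1}\|\le\kappa$, where $\Sigma_A$ is the principal submatrix. The second follows by minimizing $|\mathbf u-\Sigma^{1/2}\mathbf b|^2$ over $\mathbf b$ supported on $A$. If a random $A$ contains each index with probability at most $s/M$, we obtain
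$$\mathbf EP_A\preceq\frac{\kappa s}M I,\qquad \mathbf E(I-P_A)\succeq\frac{1-s/M}{\kappa}I. \tag{2}$$
Since $\mathbf EP_m$ has trace $s$ and rank at most $M$, we have $s^2/M\le\mathrm{ov}(s)\le s\|\mathbf EP_m\|$. Now apply (2). ∎

### A.2. Auxiliary lemmas

The Bernoulli–Laplace chain on $k$-subsets has spectral gap at least $1/k$ (Diaconis and Shahshahani, 1987). For an increasing set function $\phi$ and a uniform subset $S$ of fixed size, this gives
$$\mathrm{var}\,\phi(S)\le\mathbf E\sum_{j\in S}\big(\phi(S)-\phi(S\setminus\{j\})\big)^2. \tag{3}$$

**Lemma 1.** *Let $S,\tilde S$ be independent and random at size $s'\le s$, and let $D=\mathrm{tr}(P_SP_{\tilde S})$. Then $\mathrm{var}\,D\le2\kappa\mathbf ED$, and $(\mathbf ED^k)^{1/k}\le\mathrm{ov}(s)+3\kappa k^2$ for $k\ge1$. If $s'=s$, then $|\mathbf ED-\mathrm{ov}(s)|\le2$.*

*Proof.* The set $S$ can be obtained from a uniform model of size $s$ by deleting $s-s'+1$ elements, including $i$ if it is present. Each deletion lowers the trace by a number in $[0,1]$. This gives $\mathbf ED\le\mathrm{ov}(s)$ and the last claim.

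Write $P_S-P_{S\setminus\{j\}}=\mathbf a_j\mathbf a_j^\top$. The Gram matrix of the unit vectors $\mathbf a_j$ is $\Sigma_S^{-1}$ normalized to have unit diagonal, so $\sum_{j\in S}\mathbf a_j\mathbf a_j^\top\preceq\kappa P_S$. The decrements of $D$ therefore lie in $[0,1]$ and sum to at most $\kappa D$ for each of $S$ and $\tilde S$. Applying (3) to both sets gives, for $k\ge2$,
$$\mathrm{var}(D^{k/2})\le\tfrac12\kappa k^2\,\mathbf ED^{k-1}.$$
The case $k=2$ is the variance bound. Dividing by $\|D\|_{L^k}^{k-1}$ gives $\|D\|_{L^k}\le\|D\|_{L^{k/2}}+\kappa k^2/2$. Iterating over powers of two completes the proof. ∎

A *form* of degree $k$ is a homogeneous polynomial $\mathcal T(H)=T(H,\dots,H)$ on symmetric matrices, where $T$ is a symmetric $k$-linear map, possibly complex. We use the norm $\|\mathcal T\|^2=2^kk!\,\|T\|_F^2$ and its inner product. Let $\mathbf Z$ be the data matrix multiplied by $\Sigma^{-1/2}$. Its rows are $N(0,I+H)$ under $\Sigma_H$.

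**Lemma 2.** *Let $\Psi$ be a function of $\mathbf Z^\top\mathbf Z$ which is square integrable under $\Sigma$. Let $\Psi_k$ be its projection onto Hermite polynomials of total degree $2k$ in $\mathbf Z$. Let $\mathcal T_k$ be the Taylor term of degree $k$ of $H\mapsto\mathbf E_{\Sigma_H}\Psi$. Then $\Psi=\sum_{k\ge0}\Psi_k$, and $\mathbf E\Psi_k^2\le\|\mathcal T_k\|^2/(n)_k$ for $1\le k\le n$.*

*Proof.* Hermite projections commute with $\mathbf Z\mapsto O\mathbf Z$ for orthogonal $O$. Hence the odd components vanish and each $\Psi_k$ is a function of $\mathbf Z^\top\mathbf Z$. The generating function identity
$$\mathbf E_{\Sigma_H}\exp\{\mathrm{tr}(X^\top\mathbf Z)-\|X\|_F^2/2\}=\exp\{\mathrm{tr}(XHX^\top)/2\}$$
shows that $\mathbf E_{\Sigma_H}\Psi_k$ is a form of degree $k$. For $\|H\|<1$ the likelihood ratio is square integrable, so $\mathbf E_{\Sigma_H}\Psi=\sum_k\mathbf E_{\Sigma_H}\Psi_k$. Thus $\Psi_k$ is unbiased for $\mathcal T_k(H)$.

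The U-statistic with kernel $T_k(\mathbf z_1\mathbf z_1^\top-I,\dots,\mathbf z_k\mathbf z_k^\top-I)$, built from the rows of $\mathbf Z$, is also unbiased. At $H=0$ it is completely degenerate and has second moment $2^kk!\|T_k\|_F^2/(n)_k$. The statistic $\mathbf Z^\top\mathbf Z$ is sufficient and complete, because the natural parameter ranges over an open set; this holds also for $M\ge n$. The Lehmann–Scheffé theorem gives the claim. ∎

Fix $\beta\ge1$. A *chain over a projection $P$* is a form $\mathbf a^\top H(RH)^{l-1}\mathbf b$, where $l\ge1$, $|\mathbf a|,|\mathbf b|\le1$, $R=R^\top=PRP$ and $\|R\|\le\beta$.

**Lemma 3.** *Let $\mathcal T$ be a product of $\ell\in\{1,2\}$ chains over $P$, and let $\tilde{\mathcal T}$ be a product of one or two chains over $\tilde P$. Suppose both have degree $k$, and put $\Delta=\mathrm{tr}(P\tilde P)$. Then*
$$|\langle\mathcal T,\tilde{\mathcal T}\rangle|\le105\,\beta^{2k}(\Delta+2k+2)^{k-\ell}. \tag{4}$$
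*If both are single real chains, $\beta=1$ and $k\ge2$, then*
$$\langle\mathcal T,\tilde{\mathcal T}\rangle=[\mathrm{tr}(R\tilde R)]^{k-1}\langle\mathbf a^\top H\mathbf b,\tilde{\mathbf a}^\top H\tilde{\mathbf b}\rangle+O_k\big((1+\Delta)^{k-2}\big). \tag{5}$$

*Proof.* The inner product is a sum over $2^kk!$ gluings. A gluing matches the factors $H$ of the two forms, orients each matched pair, and contracts indices. Its value is a product over open strands and closed loops. A strand containing $j$ matrices has modulus at most $\beta^j$. A loop is the trace of a product of $j$ matrices taken alternately from the two forms. Inserting $P\tilde P$ and $\tilde PP$ on the two sides of one matrix bounds it by $\beta^j\|P\tilde P\|_F^2=\beta^j\Delta$.

It remains to bound the sum of $\Delta^{\#\text{loops}}$. A gluing induces a perfect matching on the set consisting of the $2k$ indices of $\mathcal T$ and the labelled end vectors of $\tilde{\mathcal T}$. It can be recovered from this matching by walking along the chains of $\tilde{\mathcal T}$. These points consist of $k-\ell$ pairs, joined by the matrices of $\mathcal T$, and at most eight single points.

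Take one pair. Its first point is matched either to its second point, which closes a loop, or to one of at most $2k+2$ other points. In either case contraction leaves the same problem with one pair fewer. The single points are finally matched in at most $7!!=105$ ways. This proves (4).

For single chains, a gluing with $k-1$ loops must pair each matrix with one matrix of the other chain. It therefore identifies the chains in the same or in the opposite direction. These two gluings give the main term of (5), and all others have at most $k-2$ loops. ∎

**Lemma 4.** *For $r_0>1$ there are $\omega_0$ and $C$ with the following property. Let $\omega_0\le\omega\le\log\log n$ and $n/3<s\le\exp(n^{1/4})$. Suppose $f=\sum_{j\ge0}f_j$ on $\{1,\dots,s\}$, where $f_j$ is a polynomial of degree at most $j$ with values in a Hilbert space, and $\|f_j\|\le r_0^{-j}$ on this set. Then*
$$\Big\|\sum_lc_lf(s_l)-f(s)\Big\|\le Cn^{-2},\qquad \log\sum_l|c_l|=o(N).$$

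*Proof.* The points $\zeta(s_l)$ lie in $[0,1]$ and are at least $e^{-\omega}/s$ apart. Thus $\sum|c_l|\le(L+1)(e^\omega s)^L$ with $L=O(\log^2n)$, which gives the second claim. It follows that the terms with $j>N$ contribute $O(e^{-cN})$ to the error.

For $j\le N$, regard $f_j$ as a polynomial in $u=(s'-1)/(s-1)$. Markov's inequality for the derivative and $j^2\le(s-1)/2$ give $\|f_j\|\le2r_0^{-j}$ on $[0,1]$. By Bernstein's ellipse inequality, $\|f_j\|\le2r_0^{-j/2}$ within complex distance $2/\omega$ of $[0,1]$, provided $\omega_0$ is large. Both inequalities extend to vector values by duality.

The map $u(\zeta)=-\omega^{-1}\log(1-\zeta)$ sends the disc $|\zeta|\le1-e^{-\omega}/2$ into this neighbourhood. Hence $\phi(\zeta)=\sum_{j\le N}f_j(u(\zeta))$ is analytic and bounded by $C$ on the disc. Put $\zeta_l=\zeta(s_l)$ and $\zeta_*=\zeta(s)=1-e^{-\omega}$. Hermite's formula gives
$$\phi(\zeta_*)-\sum_lc_l\phi(\zeta_l)=\frac1{2\pi\mathrm i}\oint\frac{\phi(\zeta)}{\zeta-\zeta_*}\prod_l\frac{\zeta_*-\zeta_l}{\zeta-\zeta_l}\,d\zeta ,$$
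where the integral is over the boundary of the disc. Since $0\le\zeta_l\le\zeta_*$, each factor of the product has modulus at most $1-e^{-\omega}/2$. The integral is therefore at most $Ce^\omega\exp(-Le^{-\omega}/2)\le Cn^{-2}$ in norm. ∎

### A.3. Proof of Theorem 1

*Step 1: a generating function.* Let $A=S\cup\{0,i\}$, and let $V$ be the covariance matrix of $(y,x_i)$ given $\mathbf x_S$. Then
$$t_{i,m}=V_{0i}^2/\det V=-(V^{-1})_{0i}V_{0i}.$$
Define $G_A(z)=z[I-z(I-\Sigma_A)]^{-1}$, padded with zeros, and $R_A(z)=\Sigma^{1/2}G_A(z)\Sigma^{1/2}$. Define $G_S$ and $R_S$ in the same way. Put
$$t_S(z;\Sigma)=-[G_A(z)]_{0i}\,[\Sigma-\Sigma G_S(z)\Sigma]_{0i}, \tag{6}$$
so that $t_S(1;\Sigma)=t_{i,m}$. The Neumann series shows that the coefficient of $z^j$ in (6) has degree at most $j$ in the indicators of $S$. It also has degree at most $j$ in the entries of $\Sigma_A$.

Choose $r_0=1+\eta$ with $\eta\in(0,1/\kappa)$ so small that $\beta=(1+\eta)/(1-\eta\kappa)$ satisfies $\beta^2(1-\epsilon/2)\le\vartheta:=1-\epsilon/4$. The matrix $R_A(z)$ is normal. Its nonzero eigenvalues are $z\lambda/(1-z(1-\lambda))$, with $\lambda$ in the spectrum of $\Sigma_A$. Hence $\|R_A(z)\|\le\beta$ for $|z|\le r_0$, and the same holds for $R_S(z)$.

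Now replace $\Sigma$ by $\Sigma_H$. By the resolvent identity, the terms of degree $k\ge1$ in $H$ of the two bracketed factors in (6) are
$$(-1)^k\mathbf a_0^\top H(R_AH)^{k-1}\mathbf a_i\quad\text{and}\quad(-1)^{k-1}\mathbf b_0^\top H(R_SH)^{k-1}\mathbf b_i . \tag{7}$$
Here $\mathbf a_j=\Sigma^{1/2}G_A\mathbf e_j$ and $\mathbf b_j=(I-R_S)\mathbf f_j$ have norm at most $C$. Thus the term $\mathcal T_{k,S}(z)$ of degree $k$ of $t_S(z;\Sigma_H)$ is a sum of $k+1$ bounded multiples of products of at most two chains over $P_A$.

*Step 2: averaging and extrapolation.* Let $\bar{\mathcal T}_k(s',z)$ be the mean of $\mathcal T_{k,S}(z)$ over a random $S$ at size $s'\le s$. Its squared norm is $\mathbf E\langle\mathcal T_{k,S},\mathcal T_{k,\tilde S}\rangle$, and $\mathrm{tr}(P_AP_{\tilde A})\le D+4$. Since $N^2=o(n)$, inequality (4) and Lemma 1 give, for $1\le k\le N$ and $|z|\le r_0$,
$$\frac{\|\bar{\mathcal T}_k(s',z)\|^2}{(n)_k}\le\frac{Ck^2\beta^{2k}}{n^k}\,\mathbf E(D+2k+6)^{k-1}\le\frac Cnk^2\vartheta^k. \tag{8}$$
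Also $|\bar{\mathcal T}_0(s',z)|\le C$.

Any $l$ given admissible indices all belong to $S$ with probability $(s'-1)_l/(M-1)_l$. So the coefficient of $z^j$ in $\bar{\mathcal T}_k(s',z)$ is a polynomial of degree at most $j$ in $s'$. By Cauchy's estimate its norm is at most $r_0^{-j}\max_{|z|=r_0}\|\bar{\mathcal T}_k(s',z)\|$. Lemma 4 now yields, for $0\le k\le N$,
$$\Big\|\sum_lc_l\bar{\mathcal T}_k(s_l,1)-\bar{\mathcal T}_k(s,1)\Big\|\le Cn^{-2}\max_{s'\le s,\,|z|=r_0}\|\bar{\mathcal T}_k(s',z)\|. \tag{9}$$
For $s\le n/3$ there is a single node, equal to $s$, and (9) is trivial.

*Step 3: Hermite components of high degree.* Let $|m|\le n/3$ and let $\hat\Sigma$ be the sample second moment matrix. Then $T^2_{i,m}/(n-|m|)=t_S(1;\hat\Sigma/3)$.

The singular values of an $n\times p$ standard Gaussian matrix, $p\le n$, lie within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). So, outside an event of probability $e^{-cn}$, the spectrum of $\hat\Sigma_A/3$ lies in $[1/(27\kappa),1]$. In that case the series of $t_S(z;\hat\Sigma/3)$ at $z=1$, truncated after $z^N$, has error at most $Ce^{-cN}$.

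The truncated series is a polynomial of degree at most $2N$ in the data. It is bounded by $N^2(1+\|\hat\Sigma_A\|)^N$, which has $L^4$ norm at most $C^N$. The variable $T^2_{i,m}/(n-|m|)$ has bounded $L^4$ norm. Hence the exceptional event contributes at most $C^Ne^{-cn}$ in $L^2$. Since $\log\sum|c_l|=o(N)$, the Hermite components of $\widehat{ts}_i$ of degree above $2N$ have total norm $O(e^{-cN})$.

*Step 4: conclusion.* The mean of $\widehat{ts}_i$ under $\Sigma_H$ is $\sum_lc_l\,ts_i(s_l;\Sigma_H)$. Lemma 2, the bounds (8) and (9), and Step 3 give
$$\mathbf E\big(\widehat{ts}_i-ts_i(s)\big)^2\le\sum_{k=1}^N\frac{\|\bar{\mathcal T}_k(s,1)\|^2}{(n)_k}+Cn^{-3}. \tag{10}$$
At $z=1$ we have $R_A=P_A$ and $R_S=P_S$. Write $\mathcal T_{k,S}=\mathcal T^{(1)}_{k,S}+\mathcal T^{(2)}_{k,S}$, where the second part collects the products of two chains and
$$\mathcal T_{k,S}^{(1)}=(-1)^{k-1}\big[V_{0i}\,\mathbf a_0^\top H(P_AH)^{k-1}\mathbf a_i-(V^{-1})_{0i}\,\mathbf b_0^\top H(P_SH)^{k-1}\mathbf b_i\big]. \tag{11}$$
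By (4) with $\ell=2$ and Lemma 1, $\|\bar{\mathcal T}^{(2)}_k\|^2/(n)_k\le Ck^2\vartheta^k/n^2$. The scalar coefficients in (11) are at most $C\sqrt{t_{i,m}}$ in modulus. Therefore (4), the Cauchy–Schwarz inequality and Lemma 1 give
$$\frac{\|\bar{\mathcal T}_k^{(1)}\|^2}{(n)_k}\le\frac C{n^k}\,\mathbf E\Big[\sqrt{t_{i,m}t_{i,\tilde m}}\,(D+2k+6)^{k-1}\Big]\le\frac{C\,ts_i(s)}n\vartheta^k .$$
Summing in (10) proves (i).

For fixed $k\ge2$, formulas (5) and (11) give
$$\langle\mathcal T^{(1)}_{k,S},\mathcal T^{(1)}_{k,\tilde S}\rangle=D^{k-1}\langle\mathcal T_{1,S},\mathcal T_{1,\tilde S}\rangle+O_k\big((1+D)^{k-2}\big).$$
The inner product on the right is bounded and has mean $v_i(s)$. By Lemma 1, $(D-\mathrm{ov}(s))/n\to0$ in every $L^p$, $p<\infty$. Hence, for each fixed $k\ge1$ and uniformly in the parameters,
$$\frac{n\|\bar{\mathcal T}_k(s,1)\|^2}{(n)_k}=v_i(s)\Big(\frac{\mathrm{ov}(s)}n\Big)^{k-1}+o(1).$$
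The bound (8) allows us to sum over $k$, which proves (ii). ∎

We record a consequence of (11) for $k=1$. The gradient of $t_{i,m}$ is a sum of at most four rank-one matrices, whose factors are bounded Lipschitz functions of the covariance matrix. Averaging gives the following property.

**(G)** On $\|H\|\le1/2$, the gradient of $H\mapsto ts_i(s;\Sigma_H)$ has nuclear norm at most $C$. It is $C$-Lipschitz from the operator norm to the nuclear norm.

### A.4. Proof of Corollary 1

Let $\boldsymbol\beta_m=\Sigma_m^{-1}\mathrm{cov}(\mathbf x_m,y)$. Since $t_{i,m}\le\kappa\beta_{i,m}^2$, we have $\sum_{i\in m}t_{i,m}\le\kappa^3|\mathrm{cov}(\mathbf x_m,y)|^2$. For a uniform model $m$ of size $s$,
$$\sum_its_i(s)=\frac Ms\,\mathbf E\sum_{i\in m}t_{i,m}\le\kappa^3|\mathrm{cov}(\mathbf x,y)|^2\le\kappa^3 .$$
Sum Theorem 1(i) over $i$. The statement on ordering follows from Markov's inequality. ∎

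### A.5. Proof of Theorem 2

We work with $\mathbf w=\Sigma^{-1/2}\mathbf z$. Let $\alpha_1,\dots,\alpha_J$ be the $J$ eigenvalues of $\Gamma$ of largest modulus, with orthonormal eigenvectors $\mathbf u_j$. The integer $J$ is fixed. By (G),
$$v_J:=2\sum_{j\le J}\alpha_j^2\ge v_i(s)-C/J .$$
Let $\mathcal H$ be the orthogonal complement of $\mathbf u_1,\dots,\mathbf u_J$. For a random $S$ at size $s$, put $Q_S=I-P_S$, and let $\bar Q$ be the compression of $\mathbf EQ_S$ to $\mathcal H$. By (2), the matrix
$$\Lambda=\bar Q^{-1}-I$$
satisfies $0\preceq\Lambda\preceq CI$.

*Step 1: the prior.* Fix a small $\eta>0$, take an integer $1\le r=O(\log n)$, and put $d_k=\eta k/r$ for $k=1,\dots,r$. For vectors $\xi_{jk}\in\mathcal H$, $j\le J$, $k\le r$, let
$$\Omega_\xi=I_{\mathcal H}+\sum_{j,k}d_k\xi_{jk}\xi_{jk}^\top .$$
The prior of $\xi$ is the law of independent $N(0,\Lambda/n)$ vectors, reweighted by a density proportional to $(\det\Omega_\xi)^{-n/2}$.

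Given $\xi$, the component $\mathbf w^\perp$ of an observation in $\mathcal H$ is $N(0,\Omega_\xi^{-1})$, and
$$\mathbf u_j^\top\mathbf w=\sum_{k}\sqrt{b_{jk}}\;\xi_{jk}^\top\mathbf w^\perp+\sqrt{b_{j0}}\;\varepsilon_j ,$$
with independent standard normal $\varepsilon_j$. The coefficients satisfy
$$|b_{j0}-1|\le\eta,\qquad 0\le b_{jk}\le2\eta^2/r. \tag{12}$$
Denote the resulting covariance matrix of $\mathbf w$ by $I+H_\xi$.

Let $\mathbf W$ have the $n$ observations of $\mathbf w^\perp$ as rows, and let $\mathbf Y_j$ collect the observations of $\mathbf u_j^\top\mathbf w$. Put
$$K=\mathbf W\Lambda\mathbf W^\top/n,\qquad\hat\Lambda=\Lambda^{1/2}\mathbf W^\top\mathbf W\Lambda^{1/2}/n .$$
The reweighting cancels the determinant in the likelihood of $\mathbf W$. Hence, given $\mathbf W$, the vectors $\xi_{jk}$ are independent and centred Gaussian, with covariance matrices
$$\Xi_k=n^{-1}\Lambda^{1/2}(I+d_k\hat\Lambda)^{-1}\Lambda^{1/2}\preceq CI/n .$$
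Since $\mathbf W\Xi_k\mathbf W^\top=K(I+d_kK)^{-1}$, the vectors $\mathbf Y_j$ are conditionally independent with
$$\mathbf Y_j\mid\mathbf W\sim N\big(0,h_j(K)\big),\qquad h_j(x)=b_{j0}+\sum_kb_{jk}\frac x{1+d_kx}. \tag{13}$$
The law of $\mathbf W$ does not depend on the coefficients $b_{jk}$.

*Step 2: the weight under the prior.* For $d>0$ define
$$\psi(d)=n^{-1}\mathrm{tr}\big[\Lambda(I+\Lambda)^{-1}(I+d\hat\Lambda)^{-1}\big],$$
so that $\psi(d_k)=\mathrm{tr}(\bar Q\Xi_k)$. In an eigenbasis of $\hat\Lambda$ we can write $\psi(d)=\chi^\top(I+d\hat\Lambda)^{-1}\chi$, with a vector $\chi$ not depending on $d$. The Sherman–Morrison formula gives
$$\frac{\psi(d)}{1+d\psi(d)}=\chi^\top\big[I+d(\hat\Lambda+\chi\chi^\top)\big]^{-1}\chi=\int\frac x{1+dx}\,\mu_n(\mathrm dx) \tag{14}$$
for a probability measure $\mu_n$ on $[0,\infty)$ determined by $\mathbf W$. To obtain $\mu_n$, divide the spectral measure of $\hat\Lambda+\chi\chi^\top$ at $\chi$ by $x$. The result has mass at most one, because the left side of (14) is at most $1/d$. Put the remaining mass at zero.

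Let $\theta_j=\int h_j\,\mathrm d\mu_n=1+O(\eta)$ and $H_\theta=\sum_j(\theta_j-1)\mathbf u_j\mathbf u_j^\top$. Let $\mathcal E$ be the event that the matrix with columns $\xi_{jk}$ has operator norm at most a large constant. Since $\Xi_k\preceq CI/n$ and $M=O(n)$, we have $P(\mathcal E^c)\le e^{-cn}$. We claim that $\|H_\xi\|\le C\eta$ on $\mathcal E$, and that
$$\mathbf E\Big[1_{\mathcal E}\big(ts_i(s;\Sigma_{H_\xi})-ts_i(s;\Sigma_{H_\theta})\big)^2\Big]\le C(\eta Jr)^2/n. \tag{15}$$

Let $U$ have columns $\mathbf f_0,\mathbf f_i$, the $\mathbf u_j$ and the $\xi_{jk}$. The precision matrix of $\mathbf w$ is $I+U\Theta U^\top$. In coordinates $y_j,y_{jk}$ corresponding to $\mathbf u_j,\xi_{jk}$, the quadratic form of $\Theta$ is
$$\sum_j\Big[-y_j^2+\sum_kd_ky_{jk}^2+b_{j0}^{-1}\Big(y_j-\sum_k\sqrt{b_{jk}}\,y_{jk}\Big)^2\Big].$$
By (12), $\|\Theta\|\le C\eta$, which proves the first claim.

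Put $\mathcal G=U^\top Q_SU$. The covariance of $U^\top\mathbf w$ given $\mathbf x_S$ is that of $N(0,\mathcal G)$ reweighted by $\exp(-\mathbf y^\top\Theta\mathbf y/2)$. It equals
$$\mathcal G-\mathcal G\Theta\mathcal G(I+\Theta\mathcal G)^{-1}. \tag{16}$$
Its leading $2\times2$ block is the matrix $V$ which determines $t_{i,m}$.

Form $\mathcal G^0$ from $\mathcal G$ by replacing the diagonal entry of each $\xi_{jk}$ by $\psi(d_k)$, and all other entries involving $\xi$ by zero. Given $\mathbf W$ and $S$, each entry involving $\xi$ has variance $O(1/n)$. Its mean is zero off the diagonal and $\mathrm{tr}(Q_S\Xi_k)$ on the diagonal. As a function of $S$, this trace has mean $\psi(d_k)$ and, by (3), variance at most $s\|\Xi_k\|^2=O(1/n)$. Hence
$$\mathbf E\|\mathcal G-\mathcal G^0\|_F^2\le C(Jr)^2/n .$$
The leading blocks of $\mathcal G$ and $\mathcal G^0$ agree. So on $\mathcal E$, replacing $\mathcal G$ by $\mathcal G^0$ in (16) changes $V$ by at most $C\eta\|\mathcal G-\mathcal G^0\|$.

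Under $N(0,\mathcal G^0)$ the coordinates $y_{jk}$ are independent $N(0,\psi(d_k))$ and independent of the others. Integrating them out and using (14) leaves a weight proportional to $\exp\{-\sum_j(\theta_j^{-1}-1)y_j^2/2\}$. This is exactly the weight belonging to the covariance matrix $I+H_\theta$. Thus $\mathcal G^0$ produces the matrix $V$ of $\Sigma_{H_\theta}$. Since $t_{i,m}$ is Lipschitz in $V$ on the relevant range, averaging over $S$ proves (15).

*Step 3: the limiting measures.* It suffices to argue along a subsequence of an arbitrary subsequence. We may therefore assume that $v_J$ converges, and that $n^{-1}$ times the eigenvalue counting measure of $\Lambda$ converges to a measure $\nu$. Put
$$a(\lambda)=\lambda\Big(1-\int\frac u{u+\lambda}\,\nu(\mathrm du)\Big),\qquad a'(\lambda)=1-\int\frac{u^2}{(u+\lambda)^2}\,\nu(\mathrm du).$$
The matrix $\Lambda(I+\Lambda)^{-1}$ is the compression of $\mathbf EP_S$ to a subspace of codimension $J$. Hence $a(1)=1-q\gamma$ and $a'(1)=1-\rho$. The function $a$ is strictly convex, with $a(0+)=0$. Let $\lambda_*\ge0$ be its minimizer, and put $x_*=-a(\lambda_*)\ge0$.

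We use the following case of Theorem 1 of Rubio and Mestre (2011). If $\mathbf W$ is standard Gaussian, $X$ is deterministic with bounded operator norm, and $a=a(\lambda)>0$, then
$$n^{-1}\mathrm{tr}\big\{X\big[a(\hat\Lambda+a)^{-1}-\lambda(\Lambda+\lambda)^{-1}\big]\big\}\xrightarrow{P}0. \tag{17}$$
Under our prior, $\mathbf W=\mathbf W_0\Omega_\xi^{-1/2}$ with $\mathbf W_0$ standard Gaussian and independent of $\xi$. The difference $\mathbf W-\mathbf W_0$ has rank at most $Jr=o(n)$, so (17) still holds.

With $X=I$, (17) shows that the empirical spectral law $F_n$ of $K$ converges weakly in probability to a law $F$ with
$$\int\frac{F(\mathrm dx)}{x+a(\lambda)}=\frac1\lambda\qquad(a(\lambda)>0). \tag{18}$$
The law $F$ has compact support, since $\|K\|\le C$ with probability tending to one. With $X=\Lambda(I+\Lambda)^{-1}$, (14) and (17) give
$$\int\frac{\mu_n(\mathrm dx)}{x+a}=\frac1{a+\psi(1/a)}\xrightarrow{P}\frac1\lambda\Big(1-\int\frac{u^2\,\nu(\mathrm du)}{(u+1)(u+\lambda)}\Big)^{-1}=\frac{1-1/\lambda}{a(\lambda)-a(1)}. \tag{19}$$

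Next we show that
$$\lambda_{\min}(K)\ge x_*-o_P(1). \tag{20}$$
We use Gordon's inequality (see Thrampoulidis et al., 2015). For optimization over compact sets, continuous $\phi$, real $u$ and independent standard Gaussian vectors $\mathbf g_1,\mathbf g_2$, it states that
$$P\Big\{\min_{\mathbf a}\max_{\mathbf b}\big[\mathbf a^\top\mathbf W_0\mathbf b+\phi(\mathbf b)\big]<u\Big\}\le2P\Big\{\min_{\mathbf a}\max_{\mathbf b}\big[|\mathbf a|\mathbf g_1^\top\mathbf b+|\mathbf b|\mathbf g_2^\top\mathbf a+\phi(\mathbf b)\big]\le u\Big\}.$$
Condition on $\xi$ and put $\tilde\Lambda=\Omega_\xi^{-1/2}\Lambda\Omega_\xi^{-1/2}$. This matrix is bounded and differs from $\Lambda$ by a matrix of rank $o(n)$. Let $\mathbf a$ range over the unit sphere and $\mathbf b$ over the ball of radius $n$ in the range of $\tilde\Lambda$. Take $\phi(\mathbf b)=-\mathbf b^\top\tilde\Lambda^+\mathbf b/2$, where $+$ denotes the pseudoinverse.

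The first min–max is at most $n\lambda_{\min}(K)/2$. In the second, use $2|\mathbf b||\mathbf g_2|\le\lambda|\mathbf g_2|^2+|\mathbf b|^2/\lambda$ and take $\mathbf b=\lambda\tilde\Lambda(\tilde\Lambda+\lambda)^{-1}\mathbf g_1$. With probability tending to one this choice is admissible, and it gives the lower bound
$$\tfrac\lambda2\big[\mathbf g_1^\top\tilde\Lambda(\tilde\Lambda+\lambda)^{-1}\mathbf g_1-|\mathbf g_2|^2\big]=-\tfrac n2a(\lambda)+o_P(n).$$
Optimizing over $\lambda>0$ proves (20).

Thus $F$ is supported on $[x_*,\infty)$, and (18) extends analytically to all $\lambda>\lambda_*$. Let $\lambda_1$ be the largest solution of $a(\lambda)=a(1)$. By convexity, $\lambda_1=1$ if $\rho\le1$, and $\lambda_1>\lambda_*>1$ if $\rho>1$. Identity (18) holds at $\lambda_1$; when $\rho=1$ this follows by monotone convergence. Comparing Stieltjes transforms with (19), we find that $\mu_n$ converges weakly in probability to
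$$\mu(\mathrm dx)=\frac{F(\mathrm dx)}{x+a(1)}+\Big(1-\frac1{\lambda_1}\Big)\delta_{-a(1)}(\mathrm dx). \tag{21}$$
If $\rho\le1$, the second term vanishes. Differentiating (18) and letting $\lambda\downarrow1$ then gives
$$\int\Big(\frac{\mathrm d\mu}{\mathrm dF}\Big)^2\mathrm dF=\frac1{a'(1)}=\frac1{1-\rho}\in(0,\infty]. \tag{22}$$
If $\rho>1$, the atom has positive mass and lies at $-a(1)\in(0,x_*)$.

*Step 4: the information bound.* For a polynomial $p$ of degree at most $r$, put
$$g(x)=p(x)\Big/\prod_k(1+d_kx).$$
By partial fractions, $g$ is a linear combination of $1$ and the functions $x/(1+d_kx)$. Suppose that its coefficients are at most $n^{1/4}$ in modulus. For $|\tau|\le\log n$ set
$$h_j(x)=1+\frac{\eta^2}r\sum_k\frac x{1+d_kx}+\frac{\tau\alpha_j}{\sqrt n}\,g(x).$$
For large $n$ these functions satisfy (12), and $h_j\ge1-o(1)$ on $[0,\infty)$. Give $\tau$ the squared cosine prior on $[-\log n,\log n]$, independently of $\xi$. Its Fisher information is $I_0=\pi^2/\log^2n$.

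Condition on $\mathbf W$, and let $\Phi(\tau)=ts_i(s;\Sigma_{H_\theta})$. By (13), the Fisher information for $\tau$ is
$$I(\tau)=\frac1{2n}\sum_j\alpha_j^2\,\mathrm{tr}\big[(g/h_j)^2(K)\big]\le\Big(\frac{v_J}4+o(1)\Big)\int g^2\,\mathrm dF_n .$$
By (G), $\sqrt n\,\Phi'(\tau)=(v_J/2+O(\eta))\int g\,\mathrm d\mu_n$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\Phi(\tau)$ from below by $(\mathbf E\Phi')^2/(\mathbf EI+I_0)$. Take $J$ so large that $v_J\ge v/2$, and $\eta$ small. Every estimator $\hat t$ then satisfies
$$n\,\mathbf E\big[(\hat t-\Phi)^2\mid\mathbf W\big]\ge\frac{(v_J-C\eta)^2\big(\int g\,\mathrm d\mu_n\big)^2}{(v_J+o(1))\int g^2\,\mathrm dF_n+o(1)}. \tag{23}$$
The target is bounded, so we may restrict attention to estimators bounded by a constant. The event $\mathcal E$ depends only on $\xi$, and on it $\|H_\xi\|\le\delta$ for small $\eta$. Hence (15) and the triangle inequality give
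$$\sqrt{n\mathcal R_n(\delta)}\ge\inf_{\hat t}\sqrt{n\,\mathbf E(\hat t-\Phi)^2}-C\eta Jr-o(1). \tag{24}$$

*Step 5: the case $\rho\le1$.* Fix $r$ and $p$ with $\int p^2\,\mathrm dF>0$. The function $g$ is bounded and continuous on $[0,\infty)$, and its coefficients do not depend on $n$. Let $n\to\infty$ in (23) and (24), using Fatou's lemma. Then let $\eta\to0$, so that $g\to p$ uniformly on the support of $F$. We obtain
$$\liminf_nn\mathcal R_n(\delta)\ge\Big(v-\frac CJ\Big)\frac{\big(\int p\,\mathrm d\mu\big)^2}{\int p^2\,\mathrm dF}.$$
By the Weierstrass and Riesz theorems, the supremum of the ratio over polynomials equals (22). Letting $J\to\infty$ proves (i) and (ii).

*Step 6: the case $\rho>1$.* Keep $J$ and $\eta$ fixed. Choose $-a(1)<x_1<x_2<x_*$ and
$$g(x)=\prod_{k=1}^r\frac{1+d_kx_2}{1+d_kx}.$$
In its partial fraction expansion, the coefficient of $(1+d_kx)^{-1}=1-d_kx/(1+d_kx)$ has modulus at most
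$$\frac{(1+x_2)^r\,r^{r-1}}{(k-1)!\,(r-k)!}\le C^r .$$
So Step 4 applies with $r=\lfloor c_0\log n\rfloor$ for a small $c_0>0$.

The function $g$ is positive and decreasing. It satisfies $g\le1$ on $[x_2,\infty)$ and $g\ge e^{c\eta r}$ on $[0,x_1]$. By (20) and (21), with probability tending to one,
$$\int g^2\,\mathrm dF_n\le1,\qquad\int g\,\mathrm d\mu_n\ge\tfrac12(1-1/\lambda_1)\,e^{c\eta r}.$$
The right side of (23) is then at least a positive power of $n$, while the error term in (24) is $O(\log n)$. Apply this along a subsequence which attains $\liminf_n\log(n\mathcal R_n(\delta))/\log n$. That lower limit is therefore positive, which is (iii). ∎

### A.6. Proof of Corollary 2

The lower bounds are given by Theorem 2. Let $\rho<1$ and $\|H\|\le\delta$. Then $\Sigma_H/(1+\delta)\in\mathcal C_{3\kappa}$. By (G), passing from $\Sigma$ to $\Sigma_H$ changes $v_i(s)$ by $O(\delta)$. It changes $\mathrm{ov}(s)$ by $O(\delta s)=O(\delta n)$, because
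$$\mathrm{tr}(P_mP_{\tilde m})=\mathrm{tr}\big(\Sigma_m^{-1}\Sigma_{m\tilde m}\Sigma_{\tilde m}^{-1}\Sigma_{\tilde mm}\big).$$
For small $\delta$, Theorem 1(ii) therefore bounds $n$ times the risk of $\widehat{ts}_i$ by $(v+C\delta)/(1-\rho-C\delta)+o(1)$, uniformly over $\|H\|\le\delta$. Letting $\delta\downarrow0$ completes the proof. ∎
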